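# Regret in Online Euclidean Matching with Continuous Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study how much extra distance you incur by matching $n$ random requests to $n$ random servers online rather than in hindsight. For uniform points in $[0,1]^d$, the best online cost was known to be within a constant factor of the offline cost. I show that this factor tends to one if and only if $d\le 2$. More precisely, the optimal expected regret is (i) $\Theta(n^{1/6})$ on the line, (ii) between $\Omega(\sqrt n)$ and $O(\sqrt{n\log\log n})$ in the plane, and (iii) $\Theta(n^{1-1/d})$ when $d\ge3$. The upper bound on the line holds for every distribution on $[0,1]$, and the policy need not know the distribution. The proofs adapt Bray's (2019) method of charging regret to the fluctuations of hindsight shadow prices.

*Keywords:* online matching; optimal transport; shadow prices; competitive ratio; regret bounds; empirical process

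## 1 Introduction

Monge asked in 1781 how to move earth from one set of places to another with the least total travel. A dispatcher faces the same problem with less information. You have $n$ servers at known locations, and $n$ requests appear one at a time. You must give each request an unused server before you see the next request, and you pay the distance between the two. Your *regret* is your total cost minus the cost of the best matching in hindsight.

The standard average-case model draws all $2n$ points independently and uniformly from $[0,1]^d$. Several policies are known to come within a constant factor of the hindsight cost in this model (Holden et al. 2021, Kanoria 2021, Balkanski et al. 2023). These results leave open what the best factor is, and in particular whether ignorance of the future must cost a fixed fraction of the optimum. I know of no dimension in which this has been decided.

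With finitely many possible locations, the expected regret is bounded (Vera and Banerjee 2021). Bray (2019) showed how such bounds break down when types are continuous. In his online linear program, a decision is wrong only if the hindsight shadow price lands on the unexpected side of it. The expected regret is therefore a sum of mistake probabilities times mistake costs, both governed by the fluctuation of that price. His sum is $\Theta(\log n)$.

I apply this idea to matching, where there is a shadow price for every location. The results for uniform points are as follows.

| Dimension | Offline cost (known) | Optimal regret | Optimal ratio of expected costs |
|---|---|---|---|
| $d=1$ | $\Theta(\sqrt n)$ | $\Theta(n^{1/6})$ | $1+\Theta(n^{-1/3})$ |
| $d=2$ | $\Theta(\sqrt{n\log n})$ | $\Omega(\sqrt n)$, $O(\sqrt{n\log\log n})$ | $1+(\log n)^{-1/2+o(1)}$ |
| $d\ge3$ | $\Theta(n^{1-1/d})$ | $\Theta(n^{1-1/d})$ | $1+\Theta(1)$ |

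Section 3 treats the line, and Section 4 treats higher dimensions.

## 2 Related Works

### 2.1 Primary Antecedents

Kalyanasundaram and Pruhs (1993) and Khuller et al. (1994) introduced online metric matching with adversarial arrivals. In that model no constant ratio is possible, even on the line (Peserico and Scquizzato 2021).

For random points, Ajtai et al. (1984) found the order of the offline cost in the plane. Holden et al. (2021) attained this order online, on the sphere, by giving every free server the same chance of being used next. Gupta et al. (2019) and Chen et al. (2023) build policies on the same principle, and I use it as a subroutine. Kanoria (2021) found the order of the online cost with and without excess supply, and Akbarpour et al. (2022) also showed that a little excess supply makes matching far cheaper. My policies exploit this effect, since supply is in excess until near the end of the horizon. Balkanski et al. (2023) proved that the greedy rule has a constant ratio on the line. In the balanced uniform model, none of these results gives a regret of smaller order than the offline cost.

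My method comes from Bray (2019), who builds on Lueker (1998), Arlotto and Gurvich (2019), and the compensated coupling of Vera and Banerjee (2021). I take three ideas from him.

- The regret of any policy, including the unknown optimal one, decomposes into myopic regrets driven by the fluctuations of a hindsight price. I use this in Sections 3.2 and 4.4.
- A uniform bound on an empirical process controls a state that is entangled with the data. I use this in Section 3.2.
- An online policy pays at least the cost of splitting the offline problem in two at a given time. I use this in Section 3.3.

### 2.2 Recent Developments

Yang and Yu (2026) sharpen the analysis of the greedy rule for stochastic Euclidean matching. Armegioiu et al. (2026) obtain exact asymptotics for offline planar matching. I do not need their result, but Corollary 1 below transfers any first-order formula for the expected offline cost on the square to the online problem. Zhang (2026) develops a different lower-bound method for the multisecretary problem, based on Bellman inequalities.

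## 3 Matching on the Line

### 3.1 Setup

The servers $Y_1,\dots,Y_n$ and the requests $X_n,\dots,X_1$ are independent draws from a distribution $\mu$ on $[0,1]$. Time runs backward, so $t$ requests remain at the start of period $t$. You know $n$, you see the servers at the outset, and you may randomize. Let $v_n$ be your cost, $V_n$ the offline cost, and $R_n\equiv v_n-V_n$.

**Theorem 1.** *There is a policy that only compares locations, and so does not need to know $\mu$, whose regret satisfies $E(R_n)\le Cn^{1/6}$ for every $\mu$. The constant $C$ is universal.*

**Theorem 2.** *Suppose $\mu$ has a bounded density on some interval of positive mass. Then the optimal policy has $E(R_n)=\Omega(n^{1/6})$, even when $\mu$ is known.*

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. Proofs omitted from the text are in the appendix.

Let $F$ be the distribution function of $\mu$, and write each point as $F^{-1}$ of a uniform variable. Breaking ties with independent random labels reproduces the order of these uniforms. For the rest of this section, "location" refers to the uniform variable.

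Let $S_t(x)$ count the servers in $[0,x]$ that are free at the start of period $t$, and let $Q_t(x)$ count the requests among $X_t,\dots,X_1$ that lie in $[0,x]$. Define
$$D_t\equiv S_t-Q_t\qquad\text{and}\qquad D\equiv D_n .$$
A match *crosses* $x$ if exactly one of its ends lies in $[0,x]$. The crossing is positive if that end is the server and negative otherwise. Every matching has at least $|D(x)|$ crossings of $x$, and the order-preserving matching has exactly this many for all $x$. Hence
$$R_n=\int_0^1R(F(z))\,dz,\qquad R(x)\equiv\#\{\text{online crossings of }x\}-|D(x)|\in[0,n].\tag{1}$$
The sign of $D_t(x)$ is the slope of the hindsight shadow price. A crossing with this sign adds nothing to $R(x)$, and any other crossing adds two.

### 3.2 Upper Bound

I will show that Algorithm 1 satisfies $E(R(x))\le Cn^{1/6}$ for every $x$, which with (1) proves Theorem 1.

Let $G\equiv S_n/n$ be the empirical distribution function of the servers. Your forecast of $D_t$ and its error are
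$$Z_t\equiv S_t-tG\qquad\text{and}\qquad N_t\equiv Z_t-D_t=Q_t-tG .$$
The policy postpones as much of the forecast transport as it can, subject to keeping enough servers available everywhere. With $\kappa_t\equiv t/8$, the postponed part is $\tilde Z_t\equiv U_t-L_t$, where
$$U_t(x)\equiv\min_{y\ge x}\{Z_t(y)^++\kappa_t(G(y)-G(x))\},\qquad L_t(x)\equiv\min_{y\le x}\{Z_t(y)^-+\kappa_t(G(x)-G(y))\}.$$
Since $0\le U_t\le Z_t^+$ and $0\le L_t\le Z_t^-$, the value $\tilde Z_t(x)$ lies between $0$ and $Z_t(x)$. Also, $U_t+\kappa_tG$ and $\kappa_tG-L_t$ are nondecreasing. So $\tilde S_t\equiv tG+\tilde Z_t$ rises from $0$ to $t$, and
$$\tilde S_t-\tfrac34tG\ \text{ is nondecreasing.}\tag{2}$$

> **Algorithm 1.** Set $K\equiv\lceil\log^2n\rceil$ and $t:=n$. While $t\ge K$, run *phase $t$*:
>
> 1. Cut $[0,1]$ at original server locations into cells $(a,b]$ with $K\le t(G(b)-G(a))\le4K$.
> 2. Rank the free servers from left to right. Reserve for cell $(a,b]$ those with ranks in $(\tilde S_t(a),\tilde S_t(b)]$.
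> 3. Give each request an unused server reserved for its cell, until $t'\equiv\lfloor t/2\rfloor$ requests remain. Then set $t:=t'$.
>
> Once $t<K$, or if a cell runs out of servers, finish arbitrarily.

**Lemma 1.** *With probability at least $1-1/n$, no cell runs out and the following hold.*

*(a) $|y-x|\le2|G(y)-G(x)|+K/n$ for all $x$ and $y$.*

*(b) For every phase $t$ and every $x$, after at most $3K$ of the phase's crossings of $x$ are discarded, the rest have the sign of $Z_t(x)$ and number at most $|Z_t(x)-\tilde Z_t(x)|$.*

Suppose this event occurs. Let $f$ be the signed number of retained crossings of $x$ in phase $t$, so that $f$ lies between $0$ and $Z_t(x)-\tilde Z_t(x)$. The signed number of all the phase's crossings is $D_t(x)-D_{t'}(x)$. Writing $\xi_t\equiv N_t-N_{t'}$, we get
$$|Z_{t'}(x)-Z_t^*(x)+\xi_t(x)|\le3K,\quad\text{where } Z_t^*(x)\equiv Z_t(x)-f \text{ lies between }\tilde Z_t(x)\text{ and }Z_t(x).\tag{3}$$

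The myopic regret of phase $t$ at $x$ is the phase's number of crossings plus $|D_{t'}(x)|-|D_t(x)|$. Suppressing $x$, this is at most $6K+|f|+|D_t-f|-|D_t|$. If $Z_t\ge0$, then
$$|f|+|D_t-f|-|D_t|=2(f-D_t^+)^+\le2\min\{Z_t-\tilde Z_t,\ (N_t-\tilde Z_t)^+\},$$
and the case $Z_t<0$ is symmetric. The myopic regrets telescope, so
$$R(x)\le CK\log n+2\sum_{\text{phases }t}e_t,\qquad e_t\equiv\min\big\{|Z_t(x)-\tilde Z_t(x)|,\ (|N_t(x)|-|\tilde Z_t(x)|)^+\big\}.\tag{4}$$
The first entry of the minimum caps the cost of a mistake. The second says that there is no mistake unless the forecast error exceeds the postponed transport. Note that $e_n=0$, because $Z_n=0$.

The functions $Z_t$ depend on the data in a complicated way, so I will bound the noise uniformly and then argue deterministically. Fix $x$ and define
$$\sigma\equiv\max\{\min(x,1-x),\,n^{-1/2}\},\quad H\equiv(n\sigma)^{1/3},\quad \ell\equiv H^2/n,\quad u_t\equiv tH/n,\quad \varphi(s)\equiv\max(s^{2/5},s^{3/5}).$$
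These satisfy $n^{1/6}\le H\le n^{1/3}$, $t\ell=u_tH$, $t\sigma=u_tH^2$, and $\sigma=H\ell$. Let $\mathcal H$ record the servers, all requests after the first phase, and the first-phase requests within $\sigma/2$ of $x$.

**Lemma 2.** *There is an $\mathcal H$-measurable $A\ge1$ with $E(A^6)\le C$ such that, with probability at least $1-1/n$,*
$$|\xi_t(y)-\xi_t(x)|\le AH(t/n)^{1/4}\varphi(|y-x|/\ell)+K\quad\text{for all phases $t$ and all $y$,}\tag{5}$$
$$\max\{|\xi_t(y)|,|N_t(y)|\}\le AH\varphi(u_t)+K\quad\text{for all phases $t<n$ and $|y-x|\le\sigma$.}\tag{6}$$

**Lemma 3.** *On the events of Lemmas 1 and 2,*
$$R(x)\le CA^6\Big(H\big(1+|D(x)|/H\big)^{-10/9}+H^{1/3}\Big).$$

Lemma 3 says that mistakes at $x$ cost about $H$, and that they fade once $|D(x)|$ exceeds $H$. It remains to bound the probability that $|D(x)|$ is this small.

If $\min(x,1-x)\le n^{-1/2}$, then $H=n^{1/6}$, and Lemmas 1–3 already give $E(R(x))\le Cn^{1/6}$. Otherwise, condition on $\mathcal H$. Except with probability $e^{-cn}$, at least $n/8$ first-phase requests lie outside $[x-\sigma/2,x+\sigma/2]$. They fall independently to its left or right, and each side has probability at least $\sigma/2$. So $D(x)$ is a constant minus a binomial variable whose point masses are at most $C/\sqrt{n\sigma}=CH^{-3/2}$. Therefore
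$$E(R(x))\le C+C\,E(A^6)\Big(H^{-3/2}\sum_{k\in\mathbb Z}H(1+|k|/H)^{-10/9}+H^{1/3}\Big)\le CH^{1/2}\le Cn^{1/6}.$$
This proves Theorem 1.

### 3.3 Lower Bound

I will now prove Theorem 2 by splitting the horizon when about $n^{2/3}$ requests remain. Fix any policy, and set $h\equiv n^{1/3}$ and $t\equiv\lceil h^2\rceil$. Let $x$ range over a fixed compact subinterval of $(0,1)$, and put $x'\equiv x+1/h$. Call the requests before period $t$ *early*.

Define $M\equiv S_n-(Q_n-Q_t)$. The signed number of early crossings is $J\equiv M-S_t$, and $D=M-Q_t$. The policy makes at least $|J(z)|+|D(z)-J(z)|$ crossings of any point $z$. Hence
$$R(z)\ge2|J(z)|\quad\text{whenever } J(z)D(z)\le0.\tag{7}$$

Consider the following event, which is determined before period $t$:
$$\mathcal E\equiv\{2h\le M(x)-M(x')\le3h\ \text{ and }\ |M(x)-tx|\le h\}.$$
Since $S_t$ is nondecreasing, $\mathcal E$ implies $J(x)-J(x')\ge2h$. So there is a point $z\in\{x,x'\}$, also determined before period $t$, with $|J(z)|\ge h$ and $|M(z)-tz|\le6h$. Given the past, $Q_t(z)$ is binomial with mean $tz$ and standard deviation $\Theta(h)$. By the central limit theorem, $D(z)$ takes each sign with conditional probability at least $c$. Line (7) then gives
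$$E(R(x)+R(x'))\ge ch\Pr(\mathcal E).\tag{8}$$

To bound $\Pr(\mathcal E)$, let $k$ count the servers in $(x,x']$, let $k'$ count the early requests in $(x,x']$, and let $k''$ count the early requests in $[0,x]$. Then $M(x)-M(x')=k'-k$, and $(k'-k)/h$ converges in distribution to a normal with mean $-1$ and variance $2$. Combining this with Chebyshev's inequality shows that, with probability at least $c$,
$$2h\le k'-k\le3h,\qquad|k-n/h|\le C\sqrt n,\qquad|k''-(n-t)x|\le C\sqrt n .$$
Given such counts, $S_n(x)$ is binomial with $n-k$ trials and success probability $x/(1-1/h)$. Its mean and the target $k''+tx$ are both $nx+O(\sqrt n)$. By the local de Moivre–Laplace theorem, $S_n(x)$ lands within $h$ of the target with probability at least $ch/\sqrt n$, and in that case $\mathcal E$ occurs.

The right side of (8) is therefore at least $ch^2/\sqrt n=cn^{1/6}$, uniformly in $x$. Finally, if $\mu$ has a bounded density on an interval $I$, then (1) gives $R_n\ge c\int_{F(I)}R(x)\,dx$. Integrating (8) over a compact interval in the interior of $F(I)$ proves Theorem 2.

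## 4 Matching in Higher Dimensions

### 4.1 Model

Now let $\mu$ be uniform on $[0,1]^d$, with $d\ge2$ and Euclidean distance. Constants may depend on $d$. From here on, $S_t$ and $Q_t$ denote the counting measures of the free servers and the remaining requests. For a signed measure $\nu$ of total mass zero, define
$$\|\nu\|\equiv\sup\Big\{\int\phi\,d\nu:\ \phi\text{ is 1-Lipschitz}\Big\}.$$
By Kantorovich duality, $\|S_t-Q_t\|$ is the hindsight cost of the last $t$ periods. I will use the classical estimates
$$E(V_n)=\Theta(\sqrt{n\log n})\ \text{ for }d=2,\qquad E(V_n)=\Theta(n^{1-1/d})\ \text{ for }d\ge3\tag{9}$$
(Ajtai et al. 1984, Dobrić and Yukich 1995).

**Theorem 3.** *In the plane, the optimal policy has $E(R_n)=O(\sqrt{n\log\log n})$.*

**Theorem 4.** *In every dimension $d\ge2$, the optimal policy has $E(R_n)=\Omega(n^{1-1/d})$.*

Theorems 1, 3, and 4, together with (9) and $E(V_n)=\Theta(\sqrt n)$ on the line, yield the following.

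**Corollary 1.** *For uniform points in $[0,1]^d$, the optimal ratio $E(v_n)/E(V_n)$ tends to one when $d\le2$ and is bounded away from one when $d\ge3$.*

### 4.2 Dual Fluctuation Results

The natural shadow price of a location is the hindsight cost, viewed as a function of the current request's position. This function is hard to control under an arbitrary policy, because long matches can distort the remaining supply. So I will charge the policy for only the first sliver of each match.

Fix a policy and $\delta\in(0,1/(2d)]$, and set $\epsilon\equiv\delta^2n^{-1/d}$. Let $\epsilon_t$ be the smaller of $\epsilon$ and the length of the period-$t$ match. Let $X_t'$ be the point reached by moving $X_t$ a distance $\epsilon_t$ toward its online server. Define the shadow price $g_t(x)$ as the least cost of matching all $n$ servers to
$$X_n',\dots,X_{t+1}',\ x,\ X_{t-1},\dots,X_1 .$$
Thus, for all $x\in\mathbb R^d$,
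$$g_t(x)=\min_j\{|x-Y_j|+c_j\},\tag{10}$$
where $c_j$ is the least cost of matching the other $n-1$ points to the servers other than $Y_j$. In particular, $g_t$ is 1-Lipschitz.

Let $\mathcal F_t$ record the servers, the policy's random seed, and $X_n,\dots,X_{t+1}$. The price forecast and the variance of the price gradient are
$$\bar g_t\equiv E(g_t\mid\mathcal F_t)\qquad\text{and}\qquad\Sigma_t\equiv E\int|\nabla g_t-\nabla\bar g_t|^2\,d\mu .$$

**Proposition 1.** *The price gradient stays unpredictable for the first half of the horizon: $\Sigma_t\ge c_0$ for all large $n$ and all $t\ge n/2$, where $c_0>0$ depends only on $d$.*

The reason depends on the dimension. When $d\ge3$, matches are short, so predicting the gradient amounts to predicting a request's hindsight partner. This cannot be done reliably, because requests compete for the same server. In the plane, future requests account for a fixed share of the offline cost, and an optimal dual solution must respond to them to capture that share.

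### 4.3 Upper Bound

I will now prove Theorem 3. I use the following known subroutine (Gupta et al. 2019, Holden et al. 2021), which I call the *fair rule*. Optimally couple the request distribution with the uniform distribution on the free servers. Then draw a server from this coupling, conditional on the request.

Suppose the rule starts with $k$ independent uniform servers in a cube of side $s$ and receives uniform requests in that cube. Each free server is equally likely to be used next, so the free servers remain an independent uniform sample. By Jensen's inequality, the match made when $j$ servers are free costs at most $sE(V_j)/j$ in expectation. By (9), the rule's total expected cost is at most
$$Cs\sqrt{k\log(k+1)}\ \text{ for }d=2,\qquad Csk^{1-1/d}\ \text{ for }d\ge3.\tag{11}$$
The second bound shows that Theorem 4 is tight when $d\ge3$.

> **Algorithm 2.** Set $m\equiv\lceil n/\log n\rceil$ and $b\equiv\lfloor\sqrt n/\log^2n\rfloor$, and divide $[0,1]^2$ into $b^2$ equal squares.
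>
> 1. Serve the first $n-m$ requests by running the fair rule separately in each square. If a square runs out, finish this step arbitrarily.
> 2. Draw $m$ independent uniform stand-ins, and match them optimally to the $m$ free servers.
> 3. Assign the last $m$ requests to the stand-ins by the fair rule. Give each request the server of its stand-in.

Let $w$ be the cost of step 1. A square holds $\lambda\equiv n/b^2=\Theta(\log^4n)$ servers on average, and it receives at most $\lambda(1-1/\log n)$ step-1 requests on average. By the Chernoff bound, the probability that some square runs out is at most $2b^2e^{-c\log^2n}$. A square's server count $k$ satisfies $E\sqrt{k\log(k+1)}\le\sqrt{\lambda\log(\lambda+1)}$, by the Cauchy–Schwarz and Jensen inequalities. So (11) gives
$$E(w)\le Cb\sqrt{\lambda\log(\lambda+1)}+o(1)\le C\sqrt{n\log\log n}.$$

The stand-ins have the same distribution as $Q_m$, and both are independent of $S_m$. By the triangle inequality and (11), step 3 costs at most $E\|S_m-Q_m\|+C\sqrt{m\log m}$ in expectation. The triangle inequality for $\|\cdot\|$ also gives $\|S_m-Q_m\|\le V_n+w$. Hence
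$$E(R_n)\le2E(w)+C\sqrt{m\log m}\le C\sqrt{n\log\log n},$$
which proves Theorem 3.

### 4.4 Lower Bound

I will now prove Theorem 4. Let $W_t$ be the least cost of matching the servers to $X_n',\dots,X_{t+1}',X_t,\dots,X_1$. Then $W_n=V_n$, $W_t=g_t(X_t)$, and $W_{t-1}=g_t(X_t')$. Matching each $X_t'$ to the online server of $X_t$ shows that $W_0\le v_n-\sum_t\epsilon_t$. Therefore
$$R_n\ge\sum_{t=1}^nr_t,\qquad\text{where }r_t\equiv\epsilon_t+g_t(X_t')-g_t(X_t)\ge0.\tag{12}$$

**Lemma 4.** *The expected myopic regret grows with the variance of the price gradient: $E(r_t)\ge\epsilon(\Sigma_t/2-C\delta)$, where $C$ depends only on $d$.*

The idea is that you avoid regret only by moving straight down the hindsight price. When that direction is random, the forecast price has slope less than one, and every direction you can choose wastes distance.

Fix $\delta$ small enough that $C\delta\le c_0/4$. Line (12), Lemma 4, and Proposition 1 then give $E(R_n)\ge(n/2)\,\delta^2n^{-1/d}\,c_0/4$, which proves Theorem 4.

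## 5 Conclusion

In one and two dimensions, most of the offline cost comes from imbalances at scales much larger than the spacing of the points. Correcting such an imbalance costs the same whether you use many short matches now or a few long ones later. So you can postpone the correction until you know its direction. In higher dimensions, a fixed share of the cost comes from competition among neighbors, and those decisions cannot wait.

The exponent $1/6$ measures how long you can wait on the line. With $t$ requests left, local shortages have already forced about $n/t$ crossings of a typical point. The final imbalance there has order $\sqrt n$, and you know it to within $\sqrt t$. So you have misjudged its sign with probability about $\sqrt{t/n}$. The product of cost and probability is $\sqrt{n/t}$. It grows until the forced crossings are as large as the forecast error, which happens at $t=n^{2/3}$.

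Two questions remain open. My planar bounds differ by a factor of $\sqrt{\log\log n}$. And for $d\ge3$, I show that the optimal ratio stays above one but do not find its value.

## List of Symbols

| Symbol | Meaning |
|---|---|
| $v_n,\ V_n,\ R_n$ | online cost, offline cost, regret |
| $S_t,\ Q_t$ | free servers, remaining requests |
| $D_t,\ Z_t,\ N_t$ | hindsight imbalance, its forecast, forecast error |
| $\tilde Z_t,\ \xi_t$ | postponed transport, noise of phase $t$ |
| $R(x)$ | excess crossings of $x$, line (1) |
| $H,\ \ell,\ u_t$ | critical imbalance, critical length, rescaled time |
| $A$ | size of the noise envelope, Lemma 2 |
| $g_t,\ \bar g_t,\ \Sigma_t$ | shadow price, its forecast, variance of its gradient |
| $z^+,\ z^-$ | $\max(z,0)$, $\max(-z,0)$ |

## Appendix of Proofs

**Lemma 1 Proof.** Regard the servers as one sample and each phase's requests as another. Apply the Chernoff bound to the intervals with endpoints in $n^{-1}\mathbb Z$ and take a union bound. With probability at least $1-1/n$, every sample, of size $N$ say, and every interval $I$ satisfy
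$$\big|\#\{\text{sample points in }I\}-N|I|\big|\le(N|I|+K)/100 .$$
Applying this to the servers gives (a).

Now take a cell $I=(a,b]$ and put $k\equiv t(G(b)-G(a))\in[K,4K]$. The server bound gives $t|I|\le1.03k$. The request bound then shows that the cell receives at most $0.6k$ requests in the phase. By (2), it has at least $3k/4-1$ reserved servers, so it does not run out.

For (b), discard the at most $2.4K$ requests of the cell whose interior contains $x$. A request from a cell to the right crosses $x$ only if its server has rank in $(\tilde S_t(x),S_t(x)]$, and such a crossing is positive. A request from a cell to the left crosses $x$ only if its server has rank in $(S_t(x),\tilde S_t(x)]$, and such a crossing is negative. The difference $S_t(x)-\tilde S_t(x)=Z_t(x)-\tilde Z_t(x)$ is zero or has the sign of $Z_t(x)$. Discarding one more crossing, for rounding, gives (b). ∎

**Lemma 2 Proof.** Take $N$ uniform points and an interval of length $r$. The probability that some subinterval's count differs from its mean by more than $z$ is at most
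$$C\exp\big(-c\min\{z^2/(Nr),\,z\}\big).\tag{13}$$
This follows from Bernstein's inequality for the whole interval and the Dvoretzky–Kiefer–Wolfowitz inequality for the points inside it.

An increment of $\xi_t$ or $N_t$ is a centered count of at most $t$ requests minus a multiple, at most $t/n$, of a centered count of $n$ servers. So these increments obey (13) with $N=t$.

Consider (5) with a constant $a\ge1$ in place of $A$. For $|y-x|\le1/n$, it fails with probability at most $Ce^{-cK}$ per phase. For $2^{j-1}\ell\le|y-x|\le2^j\ell$, the variance scale is $t2^j\ell=H^22^jt/n$, so it fails with probability at most
$$C\exp\big(-ca^2(n/t)^{1/2}2^{|j|/5}\big)+Ce^{-cK}.\tag{14}$$
Now consider (6). The functions $\xi_t$ and $N_t$ vanish at $0$ and $1$, and the relevant $y$ lie within $2\sigma$ of the endpoint nearer to $x$. Since $t\sigma=u_tH^2$, line (6) fails in phase $t$ with probability at most
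$$C\exp\big(-ca^2\max(u_t,1/u_t)^{1/5}\big)+Ce^{-cK}.$$
There are $O(\log^2n)$ pairs $(t,j)$, and $t$ at least halves in each phase. The total failure probability is thus at most $Ce^{-ca^2}+n^{-2}$.

Let $A'$ be the least $a\ge1$ for which (5) and (6) hold, except that in the first phase I require (5) only for $|y-x|\le\sigma/2$. Set $A\equiv\min(A',\log n)$. Then $A$ is $\mathcal H$-measurable, $E(A^6)\le C$, and $\Pr(A\ne A')\le2n^{-2}$. The omitted cases have $2^j\ge H/2\ge n^{1/6}/2$. By (14), they all hold with $a=1$, except with probability $n^{-2}$. ∎

**Lemma 3 Proof.** Write $D$ for $D(x)$, and put $\rho(y)\equiv|G(y)-G(x)|$ and $P\equiv AH^{1/4}$. The proof has four steps. The first compares $Z_t$ with $D$. The second bounds each $e_t$. The third shows that $e_t$ vanishes over a long range of phases when $|D|$ is large. The fourth adds up the rest.

*Step 1.* Define $\Delta_t\equiv\sup_{r\ge0}\{14AH\varphi(r/\ell)-\kappa_tr\}$. Since $\kappa_t\ell=u_tH/8$, maximizing over $r$ gives
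$$\Delta_t\le BH\max(u_t^{-2/3},u_t^{-3/2}),\qquad\text{where }B\equiv C_1A^{5/2}\tag{15}$$
and $C_1\ge1$ is a constant. I claim that
$$\min\{Z_t(y),\tilde Z_t(y)\}\ge D+N_t(x)-\Delta_t-P-\kappa_t\rho(y)\quad\text{for }y\ge x,\tag{16}$$
$$\max\{Z_t(y),\tilde Z_t(y)\}\le D+N_t(x)+\Delta_t+P+\kappa_t\rho(y)\quad\text{for }y\le x.\tag{17}$$

Fix $t$ and take a phase $T\ge t$. Suppose $Z_T(y)\ge q-\kappa\rho(y)$ for all $y\ge x$, where $q\in\mathbb R$ and $0\le\kappa\le\kappa_T$. Then $\tilde Z_T$ satisfies the same bound. Indeed, $\tilde Z_T(y)\ge Z_T(y)$ where $Z_T(y)\le0$. Elsewhere $\tilde Z_T(y)=U_T(y)$, and the bound follows from the definition of $U_T$. So $Z_T^*$ satisfies the bound too.

Next, the weights $w_T\equiv(T/n)^{1/4}/7$ sum to at most one over the phases. The function $\varphi$ is subadditive, so (5) and Lemma 1(a) give
$$|\xi_T(y)-\xi_T(x)|\le w_T(\Delta_t+\kappa_t\rho(y))+7w_TAH^{1/5}K^{2/5}+K .$$
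Start from $Z_n=0$ and apply (3) to each phase $T>t$ in turn. The accumulated coefficient of $\rho(y)$ never exceeds $\kappa_t$, so the previous paragraph applies in every phase, including phase $t$. The terms $-\xi_T(x)$ sum to $N_t(x)-N_n(x)=D+N_t(x)$. The remaining errors sum to at most $7AH^{1/5}K^{2/5}+CK\log n\le P$. This proves (16). The same argument with $L_T$ in place of $U_T$ proves (17).

*Step 2.* Setting $y=x$ in (16) and (17) gives $|Z_t(x)-\tilde Z_t(x)|\le2(\Delta_t+P)$. Use this with (15) when $u_t\ge1$, and use $e_t\le|N_t(x)|$ with (6) when $u_t<1$. The result is
$$e_t\le2BH\min(u_t^{-2/3},u_t^{2/5})+2P.\tag{18}$$

*Step 3.* Put $a\equiv|D|/(BH)$ and suppose $a\ge100$. By symmetry, take $D>0$.

First consider a phase $t<n$ with $(8/a)^{2/3}\le u_t\le(a/8)^{5/3}$. Lines (15) and (6) give $\Delta_t\le D/8$ and $|N_t(x)|\le D/8+K$. Also $K,P\le D/100$. So (16) yields
$$\tilde Z_t(x)\ge D/2\ge|N_t(x)|,\quad\text{and hence }e_t=0.\tag{19}$$

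Now consider the later phases, if there are any. Let $t_1$ be the last phase with $u_{t_1}\ge(8/a)^{2/3}$. Then $u_{t_1}\le12a^{-2/3}\le1$, so (19) applies to $t_1$ and gives
$$\tilde Z_{t_1}(x)\ge\kappa_{t_1}r_0,\qquad\text{where }r_0\equiv(\ell/3)\min(Ba^{5/3},H).$$
Since $r_0\le\sigma/3$, Lemma 1(a) shows that $\rho(y)\le r_0$ implies $|y-x|\le\sigma$.

Suppose a phase $t\le t_1$ has $\tilde Z_t(x)\ge\kappa_tr$ for some $r\in(0,r_0]$. Put $\eta_t\equiv AH\varphi(u_t)+4K$ and $r'\equiv r-\eta_t/\kappa_t$. Take $y\ge x$ with $\rho(y)<r$. Because $U_t+\kappa_tG$ is nondecreasing, $U_t(y)\ge\kappa_t(r-\rho(y))>0$, and so $Z_t^*(y)\ge\kappa_t(r-\rho(y))$. Lines (3) and (6) then give $Z_{t'}(y)\ge\kappa_t(r'-\rho(y))$. It follows that
$$Z_{t'}(y)^+\ge\kappa_{t'}(r'-\rho(y))\quad\text{for all }y\ge x,$$
since the right side is nonpositive when $\rho(y)\ge r'$. If $r'>0$, we get two conclusions. First, $\tilde Z_{t'}(x)\ge\kappa_{t'}r'$, so the argument can be repeated. Second, $\tilde Z_t(x)>\eta_t\ge|N_t(x)|$, so $e_t=0$.

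Thus $e_t=0$ whenever the sum of $\eta_T/\kappa_T$ over the phases $t_1\ge T\ge t$ is less than $r_0$. For $H^{-5/3}\le u_T\le1$, we have $\eta_T\le2AHu_T^{2/5}$ and hence $\eta_T/\kappa_T\le16A\ell u_T^{-3/5}$. So when $u_t\ge H^{-5/3}$, the sum is at most $48A\ell u_t^{-3/5}$. This is less than $r_0$ if
$$u_t>u_*\equiv\big(144\max(a^{-5/3},A/H)\big)^{5/3}.$$
Together with (19), this shows that $e_t=0$ whenever $u_*<u_t\le(a/8)^{5/3}$.

*Step 4.* Sum (18) over all phases if $a<100$, and over the phases not covered by Step 3 if $a\ge100$. The sums are geometric, so in both cases
$$\sum_te_t\le CBH\big((1+a)^{-10/9}+(A/H)^{2/3}\big)+CP\log n .$$
Finally, $(1+a)^{-10/9}\le B^{10/9}(1+|D|/H)^{-10/9}$, both $B^{19/9}$ and $BA^{2/3}$ are at most $CA^6$, and $(P+K)\log n\le AH^{1/3}$. Substituting into (4) proves the lemma. ∎

**Lemma 4 Proof.** Given $\mathcal F_t$, the pair $(X_t,X_t')$ is independent of $g_t$. Hence
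$$E(r_t)=E\big(\epsilon_t+\bar g_t(X_t')-\bar g_t(X_t)\big),$$
and the integrand is nonnegative. Put $s\equiv\delta n^{-1/d}$, and call $x$ *clear* if no server lies within distance $s$ of it. The points that are not clear have volume at most $Cns^d\le C\delta$.

Let $x$ be a clear point at which $\bar g_t$ is differentiable. On the ball of radius $s/2$ about $x$, each function $|y-Y_j|$ has Hessian at most $2/s$ times the identity. By (10), $\bar g_t(y)-|y-x|^2/s$ is concave on this ball. So
$$\psi(z)\equiv\bar g_t(x)+\nabla\bar g_t(x)\cdot z-\bar g_t(x+z)+|z|^2/s$$
is convex and nonnegative for $|z|\le s/2$. Let $z_i$ be $d\epsilon$ times the $i$th coordinate vector, and note that $d\epsilon\le s/2$. The ball $|z|\le\epsilon$ lies in the convex hull of the points $\pm z_i$. On that ball, therefore,
$$\psi(z)\le\sum_i\big(\psi(z_i)+\psi(-z_i)\big)=\Lambda(x)+2d^3\delta\epsilon,\qquad\Lambda(x)\equiv\sum_i\big(2\bar g_t(x)-\bar g_t(x+z_i)-\bar g_t(x-z_i)\big).$$
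When $X_t$ is clear, $\epsilon_t=\epsilon$, and so almost surely
$$\epsilon_t+\bar g_t(X_t')-\bar g_t(X_t)\ge\epsilon\big(1-|\nabla\bar g_t(X_t)|\big)-\Lambda(X_t)-C\delta\epsilon .$$
The right side never exceeds $C\epsilon$, so including the points that are not clear raises its expectation by at most $C\delta\epsilon$.

Next, $|\int\Lambda\,d\mu|\le C\epsilon^2\le C\delta\epsilon$. This is because integrating a second difference along its coordinate leaves two first differences, each of size at most $d\epsilon$, on strips of width $d\epsilon$. Finally, $|\nabla g_t|\le1$ and $\nabla\bar g_t=E(\nabla g_t\mid\mathcal F_t)$ almost everywhere, so
$$1-|\nabla\bar g_t|\ge\tfrac12\big(1-|\nabla\bar g_t|^2\big)\ge\tfrac12E\big(|\nabla g_t-\nabla\bar g_t|^2\mid\mathcal F_t\big).$$
Taking expectations proves the lemma. ∎

**Proposition 1 Proof.** Each request is moved by at most $\epsilon$, so $|W_t-V_n|\le n\epsilon\le n^{1-1/d}$.

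*The case $d\ge3$.* Choose uniformly among the optimal matchings for $W_t$, and let $Y^*$ be the partner of $X_t$. Given $\mathcal F_t$, the pairs formed by $X_t,\dots,X_1$ and their partners are exchangeable. By (10), $\nabla g_t(X_t)$ is almost surely the unit vector from $Y^*$ to $X_t$.

Exchangeability and (9) give $E|X_t-Y^*|\le E(W_t)/t\le Cn^{-1/d}$. Choose a constant $L$ with $\Pr(|X_t-Y^*|>Ln^{-1/d})\le0.05$, and call a server *near* $x$ if it lies within $Ln^{-1/d}$ of $x$. The expected number of pairs of servers near $X_t$ whose unit vectors to $X_t$ differ by at most $2\theta$ is at most $CL^{2d}\theta^{d-1}$. Choose $\theta>0$ to make this at most $0.05$.

Let $\hat Y(x)$ be the server near $x$ whose unit vector to $x$ is closest to $\nabla\bar g_t(x)$. Break ties by index, and take $Y_1$ if no server is near. This map is determined by $\mathcal F_t$. Among requests with the same value of $\hat Y$, at most one is matched to that server. Exchangeability and the concavity of $p\mapsto1-(1-p)^t$ therefore give
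$$t\Pr\big(Y^*=\hat Y(X_t)\big)\le E\,\#\{\hat Y(X_t),\dots,\hat Y(X_1)\}\le n\big(1-(1-1/n)^t\big)\le0.8t$$
for $t\ge n/2$ and large $n$.

So with probability at least $0.1$, the servers $Y^*$ and $\hat Y(X_t)$ are both near $X_t$ and their unit vectors differ by more than $2\theta$. In that case $|\nabla g_t(X_t)-\nabla\bar g_t(X_t)|>\theta$. Since $X_t$ is uniform and independent of $(g_t,\bar g_t)$, we get $\Sigma_t\ge\theta^2/10$.

*The case $d=2$.* This case uses Lemmas 5–7 below. Put $Q'\equiv\sum_{s>t}\delta_{X_s'}$ and $\nu\equiv Q_{t-1}-(t-1)\mu$. Lemma 5 says that $\int g_t\,d(Q'+Q_{t-1}-S_n)\ge0$. Adding $\int g_t\,d\mu$ to both sides gives
$$\int g_t\,d\mu\le\int g_t\,d\nu+\int g_t\,d(Q'+t\mu-S_n)\le\int g_t\,d\nu+\|Q_n-Q_t+t\mu-S_n\|+\sqrt n .$$
The left side has expectation $E(W_t)\ge E(V_n)-\sqrt n$. By Lemma 7 with $k=n-t$, the norm has expectation at most $0.9E(V_n)$. Also $E\int\bar g_t\,d\nu=0$, because $\nu$ is centered and independent of $\mathcal F_t$. Lemma 6 and the Cauchy–Schwarz inequality now give
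$$0.1E(V_n)-2\sqrt n\le E\int(g_t-\bar g_t)\,d\nu\le C\sqrt{\Sigma_t\,n\log n}+C\sqrt n .$$
With (9), this shows that $\Sigma_t\ge c$. ∎

The next lemma is a form of the fact that marginal contributions solve the dual of the assignment problem (Leonard 1983).

**Lemma 5.** *Let $a_1,\dots,a_{n-1}$ be the points other than $x$ in the definition of $g_t(x)$. Then $\sum_ig_t(a_i)\ge\sum_jg_t(Y_j)$.*

*Proof.* The value $g_t(a_i)$ is the cost of an assignment that uses each server once, uses $a_i$ twice, and uses each other point once. Superimpose these $n-1$ assignments. Each server then has degree $n-1$, and each point has degree $n$. Add a dummy point joined once to every server at zero cost. The result is an $n$-regular bipartite multigraph, which by König's theorem splits into $n$ perfect matchings. The one that joins the dummy to $Y_j$ costs at least $c_j$, and $c_j\ge g_t(Y_j)$ by (10). ∎

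The next lemma is the smoothing argument of Ambrosio et al. (2019) and Bobkov and Ledoux (2021).

**Lemma 6.** *Let $\nu$ be a random signed measure on $[0,1]^2$ with total mass zero and total variation $|\nu|$. Suppose $E\big((\int f\,d\nu)^2\big)\le v\sup f^2$ for every bounded deterministic $f$. Then there is a random variable $\Gamma$ with $E(\Gamma^2)\le Cv\log n$ such that every 2-Lipschitz $\phi$ satisfies*
$$\int\phi\,d\nu\le\Gamma\Big(\int|\nabla\phi|^2d\mu\Big)^{1/2}+C|\nu|/\sqrt n .$$

*Proof.* Use the orthonormal cosine basis of the square, indexed by $k\in\mathbb Z_{\ge0}^2$. Its elements are bounded by two, so $E(\hat\nu_k^2)\le4v$. Also $\hat\nu_0=0$.

Let $\phi_*$ have coefficients $e^{-\pi^2|k|^2/n}\hat\phi_k$. This function is the even periodic extension of $\phi$ convolved with a Gaussian of variance $2/n$ per coordinate, so $\sup|\phi-\phi_*|\le C/\sqrt n$. Since $\sum_k\pi^2|k|^2\hat\phi_k^2=\int|\nabla\phi|^2d\mu$, the Cauchy–Schwarz inequality bounds $\int\phi_*\,d\nu$ by $\Gamma(\int|\nabla\phi|^2d\mu)^{1/2}$, where
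$$\Gamma^2\equiv\sum_{k\ne0}\frac{e^{-2\pi^2|k|^2/n}\,\hat\nu_k^2}{\pi^2|k|^2}.$$
The expectation of this sum is at most $Cv\log n$. ∎

**Lemma 7.** *In the plane, let $\nu_k\equiv(S_n-n\mu)-(Q_k-k\mu)$. Then $E\|\nu_k\|\le0.9E(V_n)$ for all large $n$ and $0\le k\le n/2$.*

*Proof.* I will compare $\nu_k$ with a Gaussian measure, uniformly in $0\le k\le n$. Fix a small $\eta\in(0,1)$ and then a large constant $M$.

The measure $\nu_k$ is a signed sum of terms $\delta_X-\mu$, each of norm at most $\sqrt2$. Replacing the sample sizes $n$ and $k$ by independent Poisson variables with these means changes $E\|\nu_k\|$ by $O(\sqrt n)$. Next, divide the square into $b^2$ equal cells, where $b\equiv\lfloor\sqrt{n/M}\rfloor$, and move all mass to the cell centers $z_i$. This changes the expectation by $O(\sqrt{nM})$. The resulting measure is
$$\sum_i\zeta_i(\delta_{z_i}-\mu_b),$$
where $\mu_b$ is uniform on the centers. The $\zeta_i$ are independent centered differences of Poisson variables, with variance $(n+k)/b^2\ge M$.

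As $M\to\infty$, the standardized $\zeta_i$ converge to a standard normal, uniformly in $n$ and $k$. The second moments agree, so they also converge in the quadratic Wasserstein distance. For large $M$, we can therefore couple the $\zeta_i$, independently across cells, with centered normals $\gamma_i$ of the same variance so that $E((\zeta_i-\gamma_i)^2)\le\eta^2n/b^2$.

The measure $\sum_i(\zeta_i-\gamma_i)(\delta_{z_i}-\mu_b)$ satisfies Lemma 6 with $v=\eta^2n$, and its expected total variation is at most $2n$. Its expected norm is thus at most $C\eta\sqrt{n\log n}+C\sqrt n$. By scaling, the Gaussian measure has expected norm $\beta\sqrt{n+k}$, where $\beta$ depends on $b$ but not on $k$. So for large $n$,
$$\big|E\|\nu_k\|-\beta\sqrt{n+k}\big|\le C\eta\sqrt{n\log n}.$$
Since $\|\nu_n\|=V_n$, it follows for $k\le n/2$ that
$$E\|\nu_k\|\le\sqrt{3/4}\,E(V_n)+C\eta\sqrt{n\log n}.$$
By (9), this is at most $0.9E(V_n)$ when $\eta$ is small. ∎
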